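# An Optimality Property of the Fischer-Burmeister Merit Function for Affine Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix the matrix and the bounds of an affine mixed complementarity problem and let the constant vector range over its feasible values. We assume that all solution sets are bounded and, if there are free variables, a rank condition. We prove that if some merit function depending continuously on this vector has no traps (bounded wells of positive minimum value), then the Fischer-Burmeister merit function has none either. This happens exactly when the matrix satisfies a sign condition which, for linear complementarity problems, is strictly weaker than the $P_0$-property. The range of the Fischer-Burmeister operator is then convex. For nondegenerate matrices, the condition also excludes every local minimizer that is not a solution.

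**Key words:** Mixed complementarity problems, merit functions, Fischer-Burmeister function, local minimizers, $P_0$-matrices.

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$, $F(x):=Mx+q$, and let $-\infty\le l_i<u_i\le+\infty$ for $i\in I:=\{1,\dots,n\}$. The *affine mixed complementarity problem* asks for a point $x\in[l,u]$ with
$$F(x)^T(x'-x)\ge0\quad\text{for all }x'\in[l,u].$$
We keep $M,l,u$ fixed and write $S(q)$ for the solution set. The choice $l_i=0$, $u_i=+\infty$ gives the linear complementarity problem (LCP).

Many solvers minimize a merit function and may therefore end at a local minimizer that is not a solution. Whether such points exist depends on the function. They can occur for the implicit Lagrangian even if $F$ is strictly monotone [19]. For the Fischer-Burmeister merit function $\Psi$ [10, 3], stationary points solve the standard complementarity problem if $F$ is monotone [11] or a $P_0$-function [8]. A regularity condition characterizing the stationary points that are solutions is given in [6]; see [9] for general bounds.

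Kanzow [13] combined $\Psi$ with tunneling and filled function methods. He motivated this by two opinions: that some monotonicity-type hypothesis is needed to make all minimizers global, and that little can be gained by inventing further merit functions. We ask whether the second opinion is a theorem. *Is there a matrix for which $\Psi$ has spurious wells while some other merit function, however complicated, has none?* The results above concern individual merit functions and do not address this question.

We assume bounded solution sets and a rank condition that is void without free variables. Theorem 6.1 then shows that the following are equivalent:

- some merit function that is continuous in $(x,q)$ is free of traps for all feasible $q$;
- $\Psi$ is free of traps for all feasible $q$;
- almost all feasible problems have the same positive number of solutions;
- $M$ satisfies an explicit sign condition.

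In this sense the second opinion is correct. For finite boxes the sign condition is the $P_0$-property, which confirms the first opinion as well. For the LCP the class is larger. It contains, for instance, every symmetric irreducible $Z$-matrix with one negative eigenvalue. We also show by examples that $\Psi$ can be beaten if $F$ is nonlinear, if solution sets may be unbounded, or if only solvable instances are considered.

The last two conditions have predecessors in LCP theory. Stone [16] introduced the matrices with an invariant number of solutions. Property $(**)$ of [14, 15] requires that, in every principal pivot transform, rows with a nonpositive diagonal entry be nonpositive. It is a discrete relative of our sign condition and was linked there to Stone's class for nondegenerate matrices. These papers study the solution map rather than merit functions. One-signed null vectors also underlie the Ambrosetti-Prodi theorem [1, 4] and the convexity of the feasible set of DC power flow [12].

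Section 2 contains the definitions. Sections 3, 4 and 5 each prove one implication. Section 6 collects the main theorem, two consequences and the examples, and Section 7 closes with some remarks.

We write $1_A$ for the indicator function of a set $A$, $A\pm B$ for Minkowski sums and differences, and $Q:=\mathbb R^2_+$. Polyhedra are closed and convex. "Almost every" (a.e.) refers to Lebesgue measure.

## 2 Merit Functions and Traps

Let $I_l,I_u,I_{lu},I_f$ be the sets of indices with only a lower bound, only an upper bound, both bounds, and no bound. With $\phi(a,b):=\sqrt{a^2+b^2}-a-b$, the operator of [3, 9, 13] is
$$\Phi_{q,i}(x):=\begin{cases}\phi(x_i-l_i,F_i(x)),&i\in I_l,\\-\phi(u_i-x_i,-F_i(x)),&i\in I_u,\\ \phi(x_i-l_i,\phi(u_i-x_i,-F_i(x))),&i\in I_{lu},\\-F_i(x),&i\in I_f,\end{cases}$$
and $\Psi_q:=\frac12\|\Phi_q\|^2$.

We call $q$ *feasible* if some $x\in[l,u]$ satisfies $F_i(x)\ge0$ on $I_l$, $F_i(x)\le0$ on $I_u$ and $F_i(x)=0$ on $I_f$. The feasible vectors form a polyhedron $C$.

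**Definition 2.1** *A* merit function *is a continuous map $G:\mathbb R^n\times C\to[0,\infty)$ such that $G(x,q)=0$ if and only if $x\in S(q)$. A* trap *of $G(\cdot,q)$ is a nonempty bounded open set $B$ with*
$$0<\min_{\bar B}G(\cdot,q)<\min_{\partial B}G(\cdot,q).$$
*We call $G$* trap-free *if $G(\cdot,q)$ has no trap for any $q\in C$.*

A merit function may depend on $M,l,u$ in any way and need not be differentiable or computable. Every trap contains a local minimizer that is not a solution. Conversely, every strict local minimizer that is not a solution lies in a trap.

Let $\mathcal D$ be the set of matrices $D=\operatorname{diag}(d)$ with $d_i>0$ for $i\notin I_f$ and $d_i=0$ for $i\in I_f$. Put $p(d):=\det(M+D)$. This polynomial is affine in each variable. We use two assumptions:

**(A1)** $S(q)$ is bounded for every $q$.

**(A2)** $M+D$ is nonsingular for some $D\in\mathcal D$.

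Without (A1), no merit function can have bounded level sets. For the LCP, (A1) says that $M$ is an $R_0$-matrix [5]. Assumption (A2) is automatic if $I_f=\emptyset$. In general it implies that the rows of $M$ indexed by $I_f$ are independent, so that $C$ has interior points.

We call $M$ *nondegenerate* if every principal submatrix whose index set contains $I_f$ is nonsingular. This implies (A2) and, by Lemma 5.4, also (A1).

**Definition 2.2** *The* sign condition *holds if, for every $D\in\mathcal D$ with $M+D$ singular, there is a vector $y\ne0$ with*
$$y^T(M+D)=0,\qquad y_i\ge0\ (i\in I_l),\qquad y_i\le0\ (i\in I_u),\qquad y_i=0\ (i\in I_{lu}).\tag{1}$$

Reversing the signs of $x_i$ and $F_i$ for $i\in I_u$ and translating $x$ affects none of our statements. In Sections 2–5 we therefore assume that $I_u=\emptyset$ and that $l_i=0$ for $i\notin I_f$.

Define polygonal lines in the plane by
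$$\Gamma_i:=\begin{cases}\partial Q,&i\in I_l,\\(\{0\}\times\mathbb R_+)\cup([0,u_i]\times\{0\})\cup(\{u_i\}\times\mathbb R_-),&i\in I_{lu},\\\mathbb R\times\{0\},&i\in I_f.\end{cases}$$
Let $H_i$ be the closed convex hull of $\Gamma_i$, and let $\Gamma:=\prod_i\Gamma_i$. For $z=(z_1,\dots,z_n)$ with $z_i=(x_i,w_i)$, put $\pi z:=w-Mx$. Then $S(q)$ corresponds bijectively to $\Gamma\cap\pi^{-1}(q)$, and $C=\pi(\prod_iH_i)$. A *cell* of $\Gamma$ is a product of closed edges and vertices of the $\Gamma_i$.

**Lemma 2.3** *Under (A1), $\Gamma\cap\pi^{-1}(A)$ is bounded for every bounded set $A$.*

**Proof.** We may take $A$ to be a cube. The intersection of $\pi^{-1}(A)$ with a cell is a polyhedron. If it were unbounded, it would contain a ray on which $\pi$ is bounded and hence constant. This contradicts (A1). □

## 3 A Necessary Condition

We first show that a trap-free merit function prevents solutions from disappearing.

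**Lemma 3.1** *Suppose that a trap-free merit function $G$ exists. Let $\bar q\in C$, and let $B$ be a bounded open set such that $S(\bar q)$ meets $B$ but not $\partial B$. Then $S(q)$ meets $B$ for all $q\in C$ near $\bar q$.*

**Proof.** The inequality $\min_{\bar B}G(\cdot,q)<\min_{\partial B}G(\cdot,q)$ holds at $\bar q$, hence for all nearby $q\in C$. Since $B$ is not a trap, the left-hand side is zero. □

**Proposition 3.2** *Assume (A1) and (A2). If a trap-free merit function exists, then there is an integer $k\ge1$ such that*
$$|S(q)|=k\quad\text{for a.e. }q\in C.\tag{2}$$

**Proof.** The set $\pi(\Gamma)$ is a nonempty finite union of polyhedra, hence closed. By Lemma 3.1 applied to a large ball, it is also open in $C$. Thus $\pi(\Gamma)=C$.

We now follow paths in the manner of Eaves [7]. For $j=1,2$, let $Z_j$ be the union of those affine hulls $\operatorname{aff}\pi(Y)$, $Y$ a cell, that have dimension at most $n-j$. Fix $q^0\in\operatorname{int}C\setminus Z_1$. Then $k:=|S(q^0)|$ is finite and positive. For a.e. $q^1\in C$ we have $q^1\notin Z_1$, and the segment $[q^0,q^1]$ avoids $Z_2$. Fix such a $q^1$ and put
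$$X:=\Gamma\cap\pi^{-1}([q^0,q^1]).$$
This set is compact by Lemma 2.3.

The set $X$ meets no cell of dimension less than $n-1$. If it meets a cell $Y$, then $\operatorname{aff}\pi(Y)$ is either $\mathbb R^n$ or a hyperplane transversal to the segment. Hence $\pi$, followed by the projection along $q^1-q^0$, has rank $n-1$ on $\operatorname{aff}Y$. Every $(n-1)$-cell is a facet of exactly two $n$-cells. It follows that $X$ is a finite disjoint union of polygonal arcs and loops, and that the endpoints of the arcs are exactly the points over $q^0$ and $q^1$.

Define the piecewise linear function $\tau$ on $X$ by $\pi z=(1-\tau(z))q^0+\tau(z)q^1$. Suppose that $X$ contains a loop, or an arc on which $\tau$ is not monotone. Then there are a compact connected set $A\subset X$ and a neighbourhood $N$ of $A$ in $X$ such that $\tau$ has a constant value $\bar\tau\in(0,1)$ on $A$ and, say, $\tau<\bar\tau$ on $N\setminus A$.

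Let $B$ be a small neighbourhood of the $x$-projection of $A$. At the parameter $\bar\tau$ there are solutions in $B$ and none on $\partial B$. At slightly larger parameters there are none in $B$. This contradicts Lemma 3.1.

Hence every component of $X$ is an arc joining a point over $q^0$ to a point over $q^1$, and $|S(q^1)|=k$. □

## 4 Cutting Corners

In this section we derive the sign condition from (2). The difficulty is that (2) involves only horizontal and vertical edges, whereas (1) involves arbitrary slopes. We show that the corners of the $\Gamma_i$ can be cut off, one at a time and with any slopes, without destroying (2).

We begin in the plane. Let $\mathcal E$ be a finite list of nondegenerate closed segments and rays, with repetitions allowed. For a polygonal line $\gamma$, put
$$N_\gamma(s):=\sum_{e\in\mathcal E}|e\cap(s+\gamma)|,\qquad s\in\mathbb R^2 .$$
Let $\alpha_e:=1$ if $e$ is a ray with direction in $Q$, and $\alpha_e:=2$ otherwise.

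**Lemma 4.1** *Let $R=\sigma+Q$, where $\sigma$ is a point or a segment. Then, almost everywhere,*
$$N_{\partial R}=\sum_{e\in\mathcal E}\Big(\alpha_e1_{e-R}-\sum_{v\text{ endpoint of }e}1_{v-R}\Big).\tag{3}$$

**Proof.** For a.e. $s$, no endpoint of $e$ lies on $s+\partial R$, and the line through $e$ contains no vertex of $s+R$. If $s\in e-R$, then $e\cap(s+R)$ is a nondegenerate interval with $\alpha_e$ endpoints. These are the points of $e\cap(s+\partial R)$ together with the endpoints of $e$ that lie in $s+R$. If $s\notin e-R$, all terms belonging to $e$ vanish. □

The next lemma is a form of the classical fact that Minkowski addition preserves linear relations between indicator functions of polyhedra [2].

**Lemma 4.2** *Let $A_1,\dots,A_m\subseteq\mathbb R^2$ be polyhedra with $\sum_\nu c_\nu1_{A_\nu-Q}=0$ a.e. Then $\sum_\nu c_\nu1_{A_\nu-R}=0$ for every $R=\sigma+Q$ as above.*

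**Proof.** Each set $A_\nu-Q$ is closed and stable under subtracting elements of $Q$. Its indicator function therefore has the same value at $s$ and at $s-h$ for all small $h\in Q$. So the given identity holds everywhere.

Fix $s$, parametrize $s+\sigma$ affinely by $[0,1]$, and let $f_\nu$ be the restriction of $1_{A_\nu-Q}$, extended by zero to $\mathbb R$. Then $f_\nu$ is the indicator function of a compact interval, which is nonempty exactly when $s\in A_\nu-R$. Hence
$$\sum_t\big(f_\nu(t)-f_\nu(t+)\big)=1_{A_\nu-R}(s).$$
The left-hand side is linear in $f_\nu$, and $\sum_\nu c_\nu f_\nu=0$. □

Now fix $D\in\mathcal D$. For $j\notin I_f$, choose $h_j\in(0,u_j)$ and let $\sigma_j$ be the segment from $(0,d_jh_j)$ to $(h_j,0)$. The function $(a,b)\mapsto d_ja+b$ is constant on $\sigma_j$. Let $\tilde\Gamma_j$ be the line obtained from $\Gamma_j$ by cutting off the corner at the origin along $\sigma_j$. Its closed convex hull $\tilde H_j$ equals $\sigma_j+Q$ for $j\in I_l$, and it equals the strip $H_j$ for $j\in I_{lu}$.

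For $J\subseteq I\setminus I_f$, let $\Gamma^J_j,H^J_j$ denote $\tilde\Gamma_j,\tilde H_j$ if $j\in J$ and $\Gamma_j,H_j$ otherwise. We call $J$ *uniform* if, for a.e. $q\in\mathbb R^n$,
$$\Big|\prod_j\Gamma^J_j\cap\pi^{-1}(q)\Big|=k\,1_{\pi(\prod_jH^J_j)}(q).$$
Thus (2) says that $\emptyset$ is uniform.

Let $i\notin I_f\cup J$. We reduce uniformity to a planar statement by leaving $z_i$ unconstrained. For each choice of edges $e_j$ of $\Gamma^J_j$, $j\ne i$, the polyhedron
$$Y=\{z\mid z_j\in e_j\text{ for all }j\ne i\}$$
has dimension $n+1$. Two different such polyhedra meet in dimension at most $n$. For a.e. $q$, the sets $Y\cap\pi^{-1}(q)$ therefore have dimension at most one, and any two share at most one point.

Project these sets by $z\mapsto z_i$, discard single points, and cut full lines into two rays. This gives a list $\mathcal E=\mathcal E(q)$. Its members lie in the polyhedron
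$$P=P(q):=\{z_i\mid \pi z=q,\ z_j\in H^J_j\text{ for all }j\ne i\}.$$

Let $\pi_is$ be the value of $\pi$ at the vector with $z_i=s$ and all other blocks zero. Let $\gamma$ be $\Gamma_i$ or $\tilde\Gamma_i$, with closed convex hull $H$. For a.e. $s$, the number $N_\gamma(s)$ counts the points $z$ with $z_i\in\gamma$, $z_j\in\Gamma_j^J$ for $j\ne i$, and $\pi z=q-\pi_is$. Moreover, $s\in P-H$ if and only if $q-\pi_is\in\pi(H\times\prod_{j\neq i}H_j^J)$.

The linear map $(q,s)\mapsto q-\pi_is$ is onto. By Fubini's theorem, $J$ is uniform if and only if, for a.e. $q$,
$$N_{\Gamma_i}=k\,1_{P-H_i}\quad\text{a.e.},\tag{4}$$
and $J\cup\{i\}$ is uniform if and only if, for a.e. $q$,
$$N_{\tilde\Gamma_i}=k\,1_{P-\tilde H_i}\quad\text{a.e.}\tag{5}$$

**Lemma 4.3** *Suppose that (4) holds for some $q$. Then:*

*(a) Identity (5) holds.*

*(b) If some $e\in\mathcal E$ is parallel to $(1,-d_i)$, then $i\in I_l$, $k\ge2$, and every point of $e$ maximizes $d_ia+b$ over $(a,b)\in P$.*

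**Proof.** Let $\lambda$ and $\tilde\lambda$ be the right-hand side of (3) for $R=Q$ and for $R=\sigma_i+Q$, respectively.

(a) If $i\in I_l$, then (4) reads $\lambda=k1_{P-Q}$ a.e. Lemma 4.2 gives $\tilde\lambda=k1_{P-\tilde H_i}$, which is (5).

Now let $i\in I_{lu}$, and put $V:=\{u_i\}\times\mathbb R$. Apart from finitely many points,
$$1_{\Gamma_i}=1_{\partial Q}-1_{(u_i,0)+\partial Q}+1_V .$$
Both $N_V$ and the right-hand side of (4) depend only on $s_1$. Hence $\lambda(s)-\lambda(s+(u_i,0))$ agrees a.e. with a function of $s_1$.

For a.e. pair $(t,t')$, the function $\lambda(\cdot,t)-\lambda(\cdot,t')$ is therefore a.e. periodic. It has only finitely many steps, so it is a.e. constant. By Fubini's theorem,
$$\lambda(s)=\lambda_1(s_1)+\lambda_2(s_2)\quad\text{a.e.},\tag{6}$$
where $\lambda_1,\lambda_2$ are step functions with finitely many steps.

Thus $\lambda$ is a.e. a linear combination of functions $1_A$, where $A$ is $\mathbb R^2$ or a half-plane $\{s_1\le c\}$ or $\{s_2\le c\}$. Each such set satisfies $A=A-Q=A-(\sigma_i+Q)$. Lemma 4.2 now yields $\tilde\lambda=\lambda$ a.e. Since $N_{\tilde\Gamma_i}-N_{\Gamma_i}=\tilde\lambda-\lambda$ a.e. and $\tilde H_i=H_i$, we obtain (5).

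(b) Choose $\bar s$ in the relative interior of $e$ and outside the finitely many horizontal and vertical lines that bound the sets $v-Q$ in (3). If $i\in I_{lu}$, choose it also outside the lines on which the right-hand side of (6) jumps.

Let $h,h'\in\operatorname{int}Q$ be small, and pass from $\bar s-h$ to $\bar s+h'$. The terms $1_{v-Q}$ do not change, no term $1_{e'-Q}$ increases, and $1_{e-Q}$ drops from $1$ to $0$. Since $\alpha_e=2$,
$$\lambda(\bar s-h)-\lambda(\bar s+h')\ge2 .$$
This is incompatible with (6), so $i\in I_l$.

Now $\lambda=k1_{P-Q}$ a.e. shows that $k\ge2$ and $\bar s\in\partial(P-Q)$. Since $e\subseteq P$, a supporting line of $P-Q$ at $\bar s$ contains $e$. Its outer normal lies in $Q$ and is therefore a positive multiple of $(d_i,1)$. □

**Proposition 4.4** *Assume (A2). If (2) holds for some $k\ge1$, then the sign condition holds.*

**Proof.** Let $D\in\mathcal D$ with $p(d)=0$. Suppose first that $\partial_ip(d)\ne0$ for some $i\notin I_f$. This means that deleting row and column $i$ from $M+D$ leaves a nonsingular matrix.

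Put $J:=I\setminus(I_f\cup\{i\})$. By Lemma 4.3 (a) and induction, $J$ is uniform. Consider
$$Y:=\{z\mid z_j\in\sigma_j\ (j\in J),\ z_j\in\Gamma_j\ (j\in I_f)\}.$$
The directions of $Y$ annihilated by $\pi$ are the pairs $(v,Mv)$ with $((M+D)v)_j=0$ for all $j\ne i$. They form a line, and $v_i\neq0$ unless $v=0$. As $M+D$ is singular, these vectors also satisfy $((M+D)v)_i=0$.

In particular, $\pi$ has rank $n$ on $\operatorname{aff}Y$ and maps the relative interior of $Y$ onto an open set. We can thus choose $\bar z$ in this relative interior such that $\mathcal E(q)$ is defined and (4) holds at $q:=\pi\bar z$. The list $\mathcal E(q)$ then has a member through $\bar z_i$ parallel to $(1,-d_i)$.

By Lemma 4.3 (b), we have $i\in I_l$, and $\bar x$ solves the linear program
$$\max\ d_ix_i+F_i(x)\quad\text{subject to}\quad(x_j,F_j(x))\in H^J_j\quad(j\ne i).$$
Near $\bar x$, the $j$th constraint reads $d_jx_j+F_j(x)\ge d_jh_j$ for $j\in I_l$ and $F_j(x)=0$ for $j\in I_f$. It is inactive for $j\in I_{lu}$. The Lagrange multipliers, together with $y_i:=1$, therefore satisfy (1).

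Now let $d$ be any zero of $p$ with $D\in\mathcal D$. By (A2), there is an inclusion-minimal set $T\subseteq I\setminus I_f$ such that the mixed derivative of $p$ in the variables $d_j$, $j\in T$, is nonzero at $d$. Clearly $T\neq\emptyset$. For $\varepsilon$ supported in $T$ we have
$$p(d+\varepsilon)=c\prod_{j\in T}\varepsilon_j,\qquad c\ne0.$$
Take $\varepsilon_i=0$ for one $i\in T$, and let the other $\varepsilon_j$, $j\in T$, be small and positive. This gives zeros of the first kind converging to $d$. Any limit point of the corresponding normalized vectors $y$ satisfies (1). □

**Remark 4.5** For $k=1$ the proof shows that $M+D$ is never singular. For the LCP this amounts to Stone's conjecture [16] that fully semimonotone $Q_0$-matrices are $P_0$-matrices, a proof of which has recently been given in [20].

## 5 The Fischer-Burmeister Operator

We now show that the sign condition makes $\Psi$ trap-free. Write $\Phi_{q,i}(x)=-g_i(x_i,F_i(x))$, so that $g_i^{-1}(0)=\Gamma_i$. Put $\delta_i:=\partial_ag_i/\partial_bg_i$. For $i\in I_f$ we have $g_i(a,b)=b$ and $\delta_i=0$.

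**Lemma 5.1** *Let $i\notin I_f$. Outside $\Gamma_i$, the function $g_i$ is analytic and both of its partial derivatives are positive. For every open disc $U$, the set $\delta_i(U\setminus\Gamma_i)$ is an interval with interior points.*

**Proof.** Away from the origin, $-\nabla\phi$ is nonnegative and nonzero. Its first entry vanishes exactly on the positive $a$-axis, and its second exactly on the positive $b$-axis. By the chain rule, $g_i$ is analytic except at the vertices of $\Gamma_i$, and its gradient is nonnegative and nonzero. Moreover, $\partial_ag_i$ vanishes exactly on the horizontal edge and $\partial_bg_i$ exactly on the vertical edges.

Hence $\delta_i$ is a continuous map from the complement of the vertices into $[0,\infty]$, and it takes the values $0$ and $\infty$ exactly on $\Gamma_i$. A disc with finitely many points removed is connected, so $\delta_i(U\setminus\Gamma_i)$ is an interval.

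If this interval were a single point $\delta$, then $\partial_ag_i=\delta\,\partial_bg_i$ would hold everywhere except at the vertices, by analyticity. This fails on $\Gamma_i$. □

Let $\Theta(x,q):=(\Phi_q(x),q)$, and define
$$E:=\{(c,q)\mid\text{some }x\text{ satisfies }\Phi_{q,i}(x)\le c_i\ (i\in I_l),\ \Phi_{q,i}(x)=c_i\ (i\in I_f)\}.$$
The component $\Phi_{q,i}(x)$ is convex in $(x,q)$ for $i\in I_l$ and affine for $i\in I_f$. Hence $E$ is convex. It contains the range of $\Theta$, and it contains $(0,q)$ for every $q\in C$. We write $E_q:=\{c\mid(c,q)\in E\}$.

Let $Z$ be the open dense set of all $(x,q)$ with $\Phi_{q,i}(x)\ne0$ for every $i\notin I_f$. On $Z$,
$$\Phi_q'(x)=-\Lambda(M+D),\qquad\det\Theta'=(-1)^n\det\Lambda\cdot p(d),\tag{7}$$
where $\Lambda:=\operatorname{diag}(\partial_bg_i(z_i))$ has a positive diagonal, $d_i:=\delta_i(z_i)$, and $z_i:=(x_i,F_i(x))$. Note that $D\in\mathcal D$ and that $(x,q)\mapsto z$ is a linear isomorphism.

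**Lemma 5.2** *Assume (A2) and the sign condition. Then the open set $\Omega:=\Theta^{-1}(\operatorname{int}E)$ is dense. For every connected open set $W\subseteq\Omega$, the determinant $\det\Theta'$ is nonzero and of constant sign on $W\cap Z$.*

**Proof.** By Lemma 5.1, if $z$ ranges over the part of a product of open discs that lies in $Z$, then $(d_i)_{i\notin I_f}$ ranges over a box with interior points. By (A2), $p$ does not vanish on the whole box. At a point where $p\ne0$, the map $\Theta$ is locally invertible, so this point lies in $\Omega$. This proves density.

Next suppose that $p(d)=0$ at $(\bar x,\bar q)\in Z$. Take $y$ as in (1) and put $\eta:=\Lambda^{-1}y$. By the signs of $y$, the function $\eta^T\Phi_q(x)$ is convex in $(x,q)$. By (7), its gradient at $(\bar x,\bar q)$ is $(0,-y)$. For $(c,q)\in E$, with $x$ as in the definition of $E$, we get
$$\eta^Tc\ \ge\ \eta^T\Phi_q(x)\ \ge\ \eta^T\Phi_{\bar q}(\bar x)-y^T(q-\bar q).$$
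Hence $\Theta(\bar x,\bar q)$ minimizes a nonzero linear function over $E$, and $(\bar x,\bar q)\notin\Omega$.

Consequently, for a product of discs contained in $\Omega$, the polynomial $p$ has no zero in the corresponding box and has constant sign there. Such products cover $W$, and $Z$ is dense. The assertion follows from the connectedness of $W$. □

The following degree argument is of the kind used by Titus and Young [17].

**Proposition 5.3** *Assume (A2) and the sign condition. Let $B$ be bounded and open, let $\bar x\in B$, and suppose that $\bar c:=\Phi_{\bar q}(\bar x)\notin\Phi_{\bar q}(\partial B)$. Then $\Phi_{\bar q}(\bar B)$ contains a neighbourhood of $\bar c$ relative to $E_{\bar q}$.*

**Proof.** Put $U:=B\times\{q\mid\|q-\bar q\|<1\}$. Choose an open ball $V$ around $(\bar c,\bar q)$ that misses the compact set $\Theta(\partial U)$, and let $V_0:=V\cap\operatorname{int}E$. Since $\Omega$ is dense, the open set $U\cap\Theta^{-1}(V_0)$ is nonempty. Let $W$ be one of its components.

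Then $\Theta(\partial W)$ misses the convex set $V_0$, so the Brouwer degree $\deg(\Theta,W,\cdot)$ is constant on $V_0$. We evaluate it at the image of a point of $W\cap Z$. By the definition of $Z$, all preimages of this value lie in $Z$. By Lemma 5.2, those in $W$ have nonzero Jacobian determinants of the same sign. The degree is therefore nonzero, and $V_0\subseteq\Theta(W)$.

Since $E$ is convex with nonempty interior, $V\cap E\subseteq\overline{V_0}\subseteq\Theta(\bar U)$. Restricting to $q=\bar q$ completes the proof. □

**Lemma 5.4** *If $M$ is nondegenerate, then $\Phi_q^{-1}(c)$ is finite for all $q$ and $c$.*

**Proof.** The equation $\phi(a,b)=c$ implies $(a+c)(b+c)=c^2/2$. So every $x\in\Phi_q^{-1}(c)$ satisfies, with suitable numbers $t_i$,
$$\begin{aligned}&(x_i+c_i)(F_i(x)+c_i)=c_i^2/2&&(i\in I_l),\\&(x_i+c_i)(t_i+c_i)=c_i^2/2,\quad(u_i-x_i+t_i)(t_i-F_i(x))=t_i^2/2&&(i\in I_{lu}),\\&F_i(x)=-c_i&&(i\in I_f).\end{aligned}$$
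Consider the set of complex solutions $(x,t)$ of this system. For $i\notin I_f$, the equations show that $F_i(x)$ is bounded whenever $|x_i|$ is large.

Hence there is a constant $K$ with the following property. For each solution, some $J\supseteq I_f$ satisfies $|F_i(x)|\le K$ on $J$ and $|x_i|\le K$ outside $J$. Since every such $M_{JJ}$ is nonsingular, $x$ is bounded. Each $t_i$ solves a quadratic equation with leading coefficient $1/2$ and bounded coefficients, so $t$ is bounded as well. A bounded complex algebraic set is finite. □

**Theorem 5.5** *Assume (A2) and the sign condition. Then:*

*(a) $\Psi$ is trap-free.*

*(b) If $M$ is nondegenerate, then for every $q$ each local minimizer of $\Psi_q$ is global. It is a solution if $q\in C$.*

*(c) If (A1) holds, then for every $q$ the function $\Psi_q$ has bounded level sets and the set $\Phi_q(\mathbb R^n)$ is convex.*

**Proof.** Suppose that $\bar x\in B$ minimizes $\Psi_q$ over $\bar B$ and that $\bar c:=\Phi_q(\bar x)\notin\Phi_q(\partial B)$. By Proposition 5.3, $\bar c$ is a local minimizer of the norm on the convex set $E_q$, hence a global one. Since $E_q\supseteq\Phi_q(\mathbb R^n)$, the point $\bar x$ is a global minimizer of $\Psi_q$. If $q\in C$, then $0\in E_q$ and so $\bar c=0$.

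Applied to a trap $B$, this gives a contradiction and proves (a). For (b), take a small ball $B$ around the local minimizer and use Lemma 5.4.

For (c), let $r(x)$ be the difference between $x$ and the projection of $x-F(x)$ onto $[l,u]$. The numbers $-\phi(a,b)$ and $\min\{a,b\}$ have the same sign, and their ratio lies between $2-\sqrt2$ and $2+\sqrt2$ [18]. Using this once or twice in each component shows that $r=r(x)$ is bounded wherever $\Phi_q(x)$ is. Since $x-r\in S(q+Mr-r)$, Lemma 2.3 shows that $\Psi_q$ has bounded level sets.

Thus $\Phi_q(\mathbb R^n)$ is closed. By Proposition 5.3 with a large ball $B$, it is also open in $E_q$. It therefore equals the convex set $E_q$. □

## 6 Main Result and Examples

We return to general bounds and combine the previous sections.

**Theorem 6.1** *Under (A1) and (A2), the following statements are equivalent:*

*(a) Some merit function is trap-free.*

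*(b) The Fischer-Burmeister merit function $\Psi$ is trap-free.*

*(c) There is an integer $k\ge1$ such that $|S(q)|=k$ for a.e. feasible $q$.*

*(d) The sign condition holds.*

*If $M$ is nondegenerate, they are also equivalent to:*

*(e) For every feasible $q$, every local minimizer of $\Psi_q$ is a solution.*

**Proof.** Propositions 3.2 and 4.4 give (a) ⇒ (c) ⇒ (d). Theorem 5.5 gives (d) ⇒ (b) and, for nondegenerate $M$, (d) ⇒ (e). The implications (e) ⇒ (b) ⇒ (a) follow from the definitions. □

A trap persists under small changes of $q$ within $C$. So if the sign condition fails under (A1) and (A2), every merit function has traps for a nonempty open set of feasible vectors.

**Corollary 6.2** *Let all bounds be finite. A trap-free merit function exists if and only if $M$ is a $P_0$-matrix. Otherwise every merit function has a local-nonglobal minimizer for a nonempty open set of vectors $q$.*

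**Proof.** Here (A1) and (A2) hold and every problem is solvable. Condition (1) forces $y=0$, so the sign condition says that $M+D$ is nonsingular for all positive diagonal $D$. This characterizes the $P_0$-matrices [5]. □

**Corollary 6.3** *Consider the LCP with a symmetric irreducible matrix $M$ whose off-diagonal entries are nonpositive. Let $n\ge2$, and let $\mu_1<\mu_2$ be the two smallest eigenvalues of $M$.*

*(a) If $\mu_2\ge0$, then $\Psi$ is trap-free.*

*(b) If $\mu_2<0$, then every merit function has a local-nonglobal minimizer for a nonempty open set of solvable $q$.*

**Proof.** (a) For $D\in\mathcal D$, the second eigenvalue of $M+D$ is positive. If $M+D$ is singular, then zero is its smallest eigenvalue, and the Perron-Frobenius theorem gives a positive null vector. Now apply Theorem 5.5 (a).

(b) Let $v>0$ be an eigenvector for $\mu_1$. If $x\ge0$ and $Mx\ge0$, then $\mu_1v^Tx\ge0$, so $x=0$. This gives (A1). For $D=\operatorname{diag}(-\mu_2,\dots,-\mu_2)$, every null vector of $M+D$ is orthogonal to $v$, so the sign condition fails. Finally, every feasible LCP with a $Z$-matrix is solvable [5]. □

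If $\mu_1<0\le\mu_2$, then $M$ is not a $P_0$-matrix, and $Mv<0$ shows that it is not even semimonotone. This case includes discretized obstacle problems for $-\Delta-\kappa$ with $\kappa$ between the first two eigenvalues of the discrete Laplacian.

The following examples mark the limits of Theorem 6.1. In the first three, $l_i=0$ and $u_i=+\infty$ for all $i$.

**Example 6.4** *(Feasible cannot be replaced by solvable.)* Let
$$M=\begin{pmatrix}-1&1&2\\0&\varepsilon&0\\0&1&1\end{pmatrix},\qquad\varepsilon>0.$$
This matrix is nondegenerate. For solvable $q$, the components $x_2,x_3$ of a solution are unique and continuous in $q$, and $x_1\in\{0,\,q_1+x_2+2x_3\}$. So $\operatorname{dist}(x,S(q))$ is continuous over the solvable vectors, and all its local minimizers are solutions.

Take $q=(-2,\varepsilon,-1)^T$, which has the solution $(0,0,1)^T$. Let $B$ be the open ball of radius $1/2$ around $\bar x=(0,2,0)^T$. The components $\Phi_{q,1}$ and $\Phi_{q,3}$ do not depend on $\varepsilon$ and vanish at $\bar x$. Their common zeros in $\bar B$ satisfy $x_3=0$ and $0\le x_1\le x_2-2$, so those on $\partial B$ have $x_2\ge2+1/\sqrt8$.

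Moreover, $\Phi_{q,2}$ has no zero in $\bar B$, and $\Phi_{q,2}/\varepsilon\to-(x_2+1)$ uniformly on $\bar B$ as $\varepsilon\to0$. Hence $B$ is a trap of $\Psi_q$ for small $\varepsilon$.

**Example 6.5** *(The theorem fails for nonlinear maps.)* Let $n=1$ and $F=f+q$, where $f$ is smooth and strictly decreasing with $f(3)=4$, $f(3.1)=3.1$ and $f(4)=3$. For feasible $q$, the function $\min\{x,F(x)\}$ increases strictly to a nonnegative maximum and then decreases strictly. Its square is therefore trap-free.

However, $|\phi(3,4)|=|\phi(4,3)|=2>|\phi(3.1,3.1)|$. So the interval $(3,4)$ is a trap of $\Psi_0$.

**Example 6.6** *((A1) cannot be dropped.)* Let $M=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, so that every $q$ is feasible. If $c=\min\{x,F(x)\}$ componentwise, then $x-c\in S(q')$ with $q'=q+Mc-c$.

If $q_1'q_2'\ne0$, the minimum map is a local diffeomorphism at $x$. Otherwise $S(q')$ is connected and unbounded. In neither case can $x$ minimize $\|\min\{x,F(x)\}\|^2$ over a trap, so this merit function is trap-free.

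On the other hand, the problem with $q=(-1,1)^T$ has no solution, and
$$2\Psi_q(0,1)=(2-\sqrt2)^2<\tfrac12=\liminf_{\|x\|\to\infty}2\Psi_q(x).$$
Thus every sufficiently large ball around the origin is a trap of $\Psi_q$.

**Example 6.7** *(Nondegeneracy is needed in (e).)* Take the bounds $0\le x_1\le1$, $x_2\ge0$ and the map $F(x)=(x_2-1,\,2-x_2)^T$. Then (A1), (A2) and the sign condition hold. Near $(1/2,1)$, with $t=x_2-1$,
$$\Psi_q(x)=\tfrac12(2-\sqrt2)^2+(\tfrac32-\sqrt2)\,t^2+O(|t|^3).$$
So $(1/2,1)$ is a nonstrict local minimizer that is not a solution. By Theorem 6.1 it is not the bottom of a trap.

## 7 Final Remarks

For affine problems satisfying (A1) and (A2), the presence of traps on feasible instances is decided by the matrix and the bounds. If the sign condition fails, no continuous change of merit function removes them, which supports the turn to global techniques in [13]. If it holds, the Fischer-Burmeister function is already as good in this respect as any competitor.

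Our results concern minimizers and not stationary points. Already for the LCP with $M=-1$ and $q=1$, the function $\Psi_q$ has a local maximizer at $x=1/2$. An algorithm that exploits Theorem 5.5 must therefore be able to leave such points, and we have not analysed its cost. It also remains to characterize the matrices for which $\Psi$ is free of traps on all solvable instances. By Example 6.4, $\Psi$ is not optimal for that requirement.
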